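\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Distance to the Schur form of several matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of complex $n\times n$ matrices, $n\ge2$, associated with a directed graph is guaranteed to have a Schur form only when the graph is a pseudoforest. For the other graphs we ask how large a perturbation, in the spectral norm, a collection of contractions may need before it has a Schur form. Let the graph be connected and have more than one cycle, and let $n$ be even. We prove that the worst-case distance is at least $1/2$, unless the graph is a theta graph (possibly with trees attached), in which case it exceeds $1/3$. As all the paths between the branch vertices become long, the distance tends to $\sqrt3/4$ for theta graphs and to $1/2$ for all the other graphs, uniformly in the even size $n$ and in the directions of the edges. The upper bounds, and a positive absolute lower bound, hold for every $n\ge2$. We also show that the worst-case squared Frobenius distance is, up to an absolute factor, $n$ times the number of edges that must be deleted to obtain a pseudotree.
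\end{abstract}

\section{Introduction}

By Schur's theorem, every complex square matrix is upper-triangular in a suitable orthonormal basis. There are similar theorems for matrix pencils \cite{GVL} and for cyclic products \cite{BGV}. Dmytryshyn \cite{D} placed them in the following common setting. Let $G$ be a finite directed graph, with loops and multiple edges allowed. A \emph{collection} $\mathcal A=(A_e)$ on $G$ has a complex $n\times n$ matrix on each edge. It \emph{has a Schur form} if there are unitary matrices $U_v$, one for each vertex, such that $U_w^*A_eU_v$ is upper-triangular for every edge $e\colon v\to w$.

When we speak of paths, cycles, degrees and connectedness, we disregard the directions. A \emph{pseudotree} is a connected graph with at most one cycle, and a \emph{pseudoforest} is a disjoint union of pseudotrees. It is proved in \cite{D} that every collection on a pseudoforest has a Schur form, and that every other graph carries a collection without one.

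A numerical method need only triangularize a nearby collection, so one may hope that this theorem extends to more graphs if a small error is allowed. To measure the error, let $\|\cdot\|$ be the spectral norm and put
\[
d(\mathcal A)=\min_{\mathcal B\text{ has a Schur form}}\ \max_e\|A_e-B_e\|,
\qquad
\delta_n(G)=\max\{d(\mathcal A): \|A_e\|\le1\text{ for all }e\}.
\]
Both extrema are attained, by compactness. Connected components do not interact, so we let $G$ be connected and not a pseudotree.

The \emph{core} of $G$ is what remains after repeatedly deleting vertices of degree one. Its vertices of degree at least three are the \emph{branch vertices}. They divide the core into paths, possibly closed, which we call \emph{threads}. We write $L(G)$ for the least number of edges in a thread, and $\nu(G)\ge1$ for the number of edges of $G$ minus the number of vertices. We call $G$ a \emph{theta graph} if its core consists of three threads joining the same two distinct vertices.

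\begin{example}\label{ex}
The counterexamples of \cite{D} have a matrix on one edge, its (conjugate) transpose on another, and identity matrices elsewhere. Each thread then contains a run of $\ell\ge (L(G)-2)/3$ consecutive identity matrices. Every unitary matrix has a unitary $\ell$th root within $\pi/\ell$ of $I$, so a perturbation of this size lets the run match any two orthonormal bases. The edges outside these runs form a forest. Hence $d(\mathcal A)=O(1/L(G))$.
\end{example}

This suggests that graphs with long threads behave almost like pseudoforests. We show that they do not, and we find the exact limits. For even $n$, Theorems \ref{upper} and \ref{lower} give the following table, in which $L=L(G)$ and the implied constants are absolute.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Connected graph $G$ & For every $L$ & As $L\to\infty$\\ \hline
pseudotree \cite{D} & $\delta_n(G)=0$ & \\
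theta graph & $\delta_n(G)>1/3$ & $\delta_n(G)=\sqrt3/4+O(3^{-L/2})$\\
any other graph & $\delta_n(G)\ge1/2$ & $\delta_n(G)=1/2+O(L^{-2})$\\ \hline
\end{tabular}
\end{center}
The lower bounds come from explicit real matrices of rank one and size $2\times2$, tensored with an identity matrix. The main work lies in the upper bounds, which show that in the limit no matrices of any size do worse. Theorem \ref{frob} treats all $n\ge2$, with constants that are not explicit. It gives $\delta_n(G)\ge c$, and it shows that the worst-case squared Frobenius distance has order $\nu(G)n$. For $n\ge3$ the latter also holds for real quasi-triangular forms.

The closest earlier results that we know concern one vertex with two loops. Herrero and Szarek \cite{HS} found contractions that are uniformly far from all matrices with a nontrivial reducing subspace, which gives a lower bound for the pair $(A,A^*)$. Bounds of this kind in the Frobenius norm go back to von Neumann \cite{vN} and also follow from quantum expanders \cite{H}. By Example \ref{ex}, such bounds decay to zero when they are moved to long cycles by means of identity matrices. We know of no earlier bound that is uniform in the graph, and of no earlier sharp constant.

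Several ideas in the proofs are borrowed. Spreading a rotation along a long product of matrices, and the obstruction to this caused by a dominant direction, are familiar from the work of Ma\~n\'e and of Bochi and Viana \cite{BV}. The graph-theoretic step in Theorem \ref{lower}(a) is essentially the description by Karve and Hirani \cite{KH} of the graphs that support unsatisfiable 2-CNF formulas. The collections in Theorem \ref{frob} are of the kind called locally scalar or orthoscalar \cite{KNR}, and the trace identity used there is the usual one from the stability theory of quiver representations \cite{K}.

\section{Approximate Schur forms of collections of matrices}

We first construct approximate Schur forms, and then give the collections that show how little the construction can be improved.

\subsection{Upper bounds}

\begin{theorem}\label{upper}
Let $G$ be connected and not a pseudotree, and let $L(G)\ge M+5000$, where $M\ge1$ is an integer. Then, for every $n$,
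\[
\delta_n(G)\le\frac1{2\cos\frac{\pi}{M+2}}.
\]
If $G$ is a theta graph, then also $\delta_n(G)\le\frac{\sqrt3}4\sqrt{1+3^{-M}}$.
\end{theorem}

\begin{remark}
We cut each thread into two parts. On the first part, a perturbation smaller than $\sqrt3/4$ reduces all the constraints to the position of one subspace at each end (Lemma \ref{mix}). On the second part we turn one of these subspaces (Lemma \ref{steer}). An arbitrary turn costs about $1/2$. For theta graphs a turn by $\pi/6$ is enough (Lemma \ref{three}), and it costs about $\sin\frac\pi6\cos\frac\pi6=\sqrt3/4$. The number $5000$ has not been optimized.
\end{remark}

A \emph{flag} $F$ is a chain $F_0\subset\dots\subset F_n=\C^n$ with $\dim F_k=k$. A collection has a Schur form exactly when there are flags $F^v$ with $A_eF^v_k\subseteq F^w_k$ for all $k$ and all $e\colon v\to w$. A flag at one end of an edge can always be matched at the other end by a QR or an RQ decomposition. So, as in \cite{D}, the trees attached to the core need no perturbation.

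Consider a path with vertices $0,\dots,\ell$ and matrices $A_1,\dots,A_\ell$. The $i$th edge is \emph{forward} if it goes from $i-1$ to $i$, and \emph{backward} otherwise. We say that flags $F$ at $0$ and $F'$ at $\ell$ can be \emph{joined with error} $\eps$ if there are flags at the inner vertices and matrices $B_i$, with $\|A_i-B_i\|\le\eps$, that respect all these flags.

If the $B_i$ on the backward edges are invertible, the \emph{transfer matrix} is $T=B_\ell^{\pm1}\cdots B_1^{\pm1}$, with exponent $-1$ on the backward edges. The inner flags exist as soon as $TF_k\subseteq F'_k$ for all $k$. By induction it suffices to see this for two factors, $T=YX$, where we need a flag $E$ with $XF_k\subseteq E_k\subseteq Y^{-1}F'_k$. Given $E_{k-1}$, the space $E_{k-1}+XF_k$ has dimension at most $k$ and lies in the preimage $Y^{-1}F_k'$, which has dimension at least $k$. So $E_k$ can be chosen between them.

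\begin{lemma}\label{mix}
For a path of $\ell\ge5000$ contractions there are subspaces $K,K'\subseteq\C^n$ with $\dim K+\dim K'=n$ such that flags $F$ at $0$ and $F'$ at $\ell$ can be joined with error $\sqrt3/4$ whenever
\begin{equation}\label{cond}
\dim(F_k\cap K)+\dim(F'_k\cap K')\ge k\qquad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
The statement is symmetric in the two ends, so we assume that at least half of the edges are forward.

\emph{Step 1: the perturbations.} Starting from $V_0=\C^n$, we define matrices $R_i$ and subspaces $V_i=R_iV_{i-1}$. On a backward edge, obtain $B_i$ from $A_i$ by moving each singular value to the nearest point of $[3/7,4/7]$, and put $R_i=B_i^{-1}$. Then $\|A_i-B_i\|\le3/7$, and $R_i$ has condition number at most $4/3$.

On a forward edge, let $\Pi$ be the orthogonal projection onto $V_{i-1}$. Take a singular value decomposition $A_i\Pi=\sum_j\sigma_ju_jv_j^*$ in which the $v_j$ form a basis of $V_{i-1}$, and put
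\[
R_i=\sum_{\sigma_j>3/7}u_jv_j^*,\qquad B_i=C_iR_i+A_i(I-\Pi),
\]
where $C_i$ is an invertible operator on $V_i$, to be chosen below. Then $A_i-B_i$ is the orthogonal direct sum of $\sum_{\sigma_j\le3/7}\sigma_ju_jv_j^*$ and $\sum_{\sigma_j>3/7}(\sigma_j-\frac57)u_jv_j^*+(\frac57I-C_i)R_i$. Therefore
\begin{equation}\label{err}
\|A_i-B_i\|\le\max\left\{\tfrac37,\ \tfrac27+\|C_i-\tfrac57I\|\right\}.
\end{equation}

\emph{Step 2: the subspaces.} Let $N_\ell=0$ and $N_{i-1}=\{x\in V_{i-1}:R_ix\in N_i\}$. Give $W_i=V_i/N_i$ the quotient norm, and identify it with the orthogonal complement of $N_i$ in $V_i$. Each $R_i$ induces a bijection $\bar R_i\colon W_{i-1}\to W_i$. On a backward edge its condition number is at most $4/3$. On a forward edge it is an isometry, because $R_i$ is a partial isometry of $V_{i-1}$ onto $V_i$ and $N_{i-1}$ is the full preimage of $N_i$. Put $K=N_0$ and $K'=V_\ell=W_\ell$. Then $\dim K+\dim K'=n$.

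On the forward edges we take $C_i=\bar C_i\oplus\frac57I$ on $V_i=W_i\oplus N_i$. On the backward edges we set $\bar C_i=I$. The transfer matrix $T$ then vanishes on $K$, takes values in $K'$, and induces the map
\[
\bar T=\bar C_\ell\bar R_\ell\cdots\bar C_1\bar R_1\colon W_0\to W_\ell.
\]
If $W_0=0$, then $T=0$ and we are done. Assume that $W_0\ne0$.

\emph{Step 3: correcting the distortion.} We define positive definite operators $D_i$ on $W_i$ and products $T_i=D_i\bar R_iT_{i-1}$, with $T_0=I$. Let $\kappa_i$ be the condition number of $T_i$. On a backward edge take $D_i=I$, so that $\kappa_i\le\frac43\kappa_{i-1}$. On a forward edge write $\bar R_iT_{i-1}=PQ$, with $P$ positive definite and $Q$ an isometry. Let $\lambda$ be the least eigenvalue of $P$, and take
\[
D_i=g(P),\qquad g(t)=\max\{4/7,\ 6\lambda/(7t)\}.
\]
The spectrum of $D_i$ lies in $[4/7,6/7]$, and $\kappa_i=\max\{1,\frac23\kappa_{i-1}\}$.

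Call a forward edge \emph{good} if $\kappa_i=1$, and let $r$ be the number of good edges. Then
\[
1\le\kappa_\ell\le(4/3)^{\ell/2}(2/3)^{\ell/2-r},
\qquad\text{so}\qquad
r\ge\frac{\ln(9/8)}{2\ln(3/2)}\,\ell>\frac\ell7>714.
\]

\emph{Step 4: inserting a rotation.} Let $U$ be any unitary operator on $W_0$. Choose a unitary $X$ with $X^r=U$ and $\|X-I\|\le\pi/r$. Put $\bar C_i=T_iXT_i^{-1}D_i$ on the good edges and $\bar C_i=D_i$ on the others. By induction, $\bar C_i\bar R_i\cdots\bar C_1\bar R_1=T_iX^j$, where $j$ is the number of good edges among the first $i$. Hence $\bar T=T_\ell U$. On a good edge $T_i$ is a multiple of an isometry, so $\|\bar C_i-D_i\|\le6\pi/(7r)$. By \eqref{err}, all the errors are at most
\[
\frac37+\frac{6\pi}{7\cdot714}<0.4324<\frac{\sqrt3}4.
\]

After repetitions are removed, the images of the $F_k$ in $W_0=\C^n/K$ form a complete flag of $W_0$, and the spaces $F'_k\cap K'$ form a complete flag of $W_\ell$. Choose $U$ so that $T_\ell U$ maps the first flag to the second. The image of $F_k$ has dimension $k-\dim(F_k\cap K)$, so \eqref{cond} gives $TF_k\subseteq F'_k\cap K'$.
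\end{proof}

Let $P_S$ denote the orthogonal projection onto $S$. For subspaces $Y,S$ of equal dimension, $\angle(Y,S)$ is their largest principal angle. Thus $\sin\angle(Y,S)=\|(I-P_Y)P_S\|=\|P_Y-P_S\|$, see \cite{GVL}, and $\angle(Y^\perp,S^\perp)=\angle(Y,S)$.

\begin{lemma}\label{steer}
Let $t_0=0$ and $t_1,\dots,t_M\in[0,1]$ satisfy $(1-t_{i-1})t_i\le\eps^2$ for all $i$. For a path of $M$ contractions and a subspace $S$, there is a subspace $K$ of the same dimension with the following property. For every $Y$ with $\sin^2\angle(Y,K)\le t_M$ and every $\eps'>\eps$, there are invertible $B_i$ with $\|A_i-B_i\|\le\eps'$ whose transfer matrix maps $S$ onto $Y$.
\end{lemma}

\begin{proof}
Let $r=\dim S$ and $\alpha_i=\arcsin\sqrt{t_i}$. Choose successively $r$-dimensional subspaces $S_0=S,S_1,\dots,S_M$ with $A_iS_{i-1}\subseteq S_i$ on the forward edges and $A_iS_i\subseteq S_{i-1}$ on the backward ones. Put $K=S_M$. Starting from $Y_M=Y$, we construct $Y_{M-1},\dots,Y_0$ with $\angle(Y_i,S_i)\le\alpha_i$.

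Suppose that $Y_i$ is known and that the $i$th edge is forward. Write $\alpha=\alpha_{i-1}$ and $X=(I-P_{Y_i})A_i$. Then $\|XP_{S_{i-1}}\|\le\sin\alpha_i$, and $\ker X$ contains an $r$-dimensional subspace $N$. Take principal vectors, that is, orthonormal bases $(s_j)$ of $S_{i-1}$ and $(z_j)$ of $N$ with $\langle s_j,z_j\rangle=\cos\theta_j$, $0\le\theta_j\le\pi/2$, and $\langle s_j,z_l\rangle=0$ for $j\ne l$. Put $y_j=z_j$ if $\theta_j\le\alpha$, and otherwise
\[
y_j=\frac{\sin(\theta_j-\alpha)\,s_j+\sin\alpha\,z_j}{\sin\theta_j}.
\]
The $y_j$ are orthonormal, and their span $Y_{i-1}$ makes the principal angles $\min\{\alpha,\theta_j\}$ with $S_{i-1}$. Moreover, $Xy_j=c_jXs_j$, where $c_j$ is $0$ or $\cos\alpha-\sin\alpha\cot\theta_j$. In both cases $0\le c_j\le\cos\alpha$. Hence
\[
\|(I-P_{Y_i})A_iP_{Y_{i-1}}\|\le\cos\alpha_{i-1}\sin\alpha_i\le\eps.
\]
If the edge is backward, then $A_i^*S_{i-1}^\perp\subseteq S_i^\perp$. The same construction, applied to $A_i^*$ and the orthogonal complements, gives $Y_{i-1}$ with $\|(I-P_{Y_{i-1}})A_iP_{Y_i}\|\le\eps$.

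Since $\alpha_0=0$, we have $Y_0=S$. Subtract from each $A_i$ the block just estimated. The result maps the subspace at the tail of the edge into the subspace at its head. To make it invertible, add a small multiple of a unitary matrix that maps the first subspace onto the second.
\end{proof}

\begin{lemma}\label{three}
Let $K_j,K'_j\subseteq\C^n$ satisfy $\dim K_j+\dim K_j'=n$ for $j=1,2,3$. Then there are subspaces $Y_j$ with $\angle(Y_j,K_j)\le\pi/6$ and flags $F,F'$ such that
\[
\dim(F_k\cap Y_j)+\dim(F_k'\cap K_j')\ge k\qquad\text{for all }j\text{ and }k.
\]
\end{lemma}

\begin{proof}
We prove by induction on $n$ that one can take $Y_j=R_jK_j$, where $R_j$ is unitary and $\re\langle R_jx,x\rangle\ge\cos(\pi/6)$ for all unit vectors $x$. This implies the bound on the angle. The case $n=0$ is trivial. For $n>0$ we first choose the beginnings of the two flags, ending in subspaces $E$ and $E'$, and the restrictions of the $R_j$ to $E$.

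\emph{Case 1: two of the $K_j$, or two of the $K_j'$, have a nonzero intersection.} Then there are lines $E,E'$ such that, for each $j$, $E\subseteq K_j$ or $E'\subseteq K_j'$. For example, if $E\subseteq K_1\cap K_2$, we take $E'\subseteq K_3'$; if $K_3'=0$, then $K_3=\C^n$ and any $E'$ will do. Put $F_1=E$, $F_1'=E'$ and $R_j|_E=I$.

\emph{Case 2: all these intersections are zero.} Then $\dim K_i+\dim K_j\le n$ and $\dim K'_i+\dim K'_j\le n$ for $i\ne j$, so all six subspaces have dimension $n/2$. Write a nonzero vector of $K_3$ as $x_1+x_2$ with $x_j\in K_j$. The plane $E$ spanned by $x_1$ and $x_2$ meets each $K_j$ in a line. Choose $E'$ in the same way for the $K'_j$.

The Gram matrix of three unit vectors in a plane is singular. It is therefore not strictly diagonally dominant, and has an off-diagonal entry of modulus at least $1/2$. So two of the lines, say $E\cap K_1$ and $E\cap K_2$, make an angle of at most $\pi/3$. Let $F_1$ be their bisector. Let $R_1|_E$ and $R_2|_E$ be the plane rotations, by at most $\pi/6$, that carry these lines to $F_1$, and let $R_3|_E=I$. Put $F_1'=E'\cap K_3'$, $F_2=E$ and $F_2'=E'$.

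In both cases the required inequalities hold for $k\le\dim E$. Let $\bar K_j$ and $\bar K_j'$ be the projections of $K_j$ and $K_j'$ to $E^\perp$ and $E'^\perp$. Their dimensions add up to $n-\dim E$, with one exception: in Case 1 both $E\subseteq K_j$ and $E'\subseteq K'_j$ may hold, and then we enlarge $\bar K_j'$ by one dimension. The induction hypothesis gives operators $\bar R_j$ and flags $\bar F,\bar F'$. Put $R_j=R_j|_E\oplus\bar R_j$, and continue the flags by $E\oplus\bar F_k$ and $E'\oplus\bar F'_k$. We have
\[
\dim\bigl((E\oplus\bar F_k)\cap R_jK_j\bigr)=\dim(E\cap K_j)+\dim(\bar F_k\cap\bar R_j\bar K_j),
\]
and similarly for the primed spaces. Adding the two identities gives the remaining inequalities. In the exceptional case, undoing the enlargement loses at most one dimension, and this is compensated by $\dim(E\cap K_j)+\dim(E'\cap K_j')=\dim E+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
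Let $t_0,\dots,t_M$ and $\eps\ge\sqrt3/4$ be as in Lemma \ref{steer}. On a thread from $v$ to $w$, let $u$ be the vertex reached from $v$ after $M$ edges. Lemma \ref{mix}, applied between $u$ and $w$, gives subspaces $S$ at $u$ and $K'$ at $w$. Lemma \ref{steer}, applied from $u$ to $v$, gives $K$ at $v$ with $\dim K+\dim K'=n$. Flags $F$ at $v$ and $F'$ at $w$ can then be joined with any error $\eps'>\eps$, provided that some $Y$ satisfies
\begin{equation}\label{join}
\sin^2\angle(Y,K)\le t_M,\qquad \dim(F_k\cap Y)+\dim(F'_k\cap K')\ge k\quad\text{for all }k.
\end{equation}
Indeed, let $T$ be the transfer matrix from Lemma \ref{steer}. Then $TS=Y$, so the flags $T^{-1}F$ at $u$ and $F'$ at $w$ satisfy \eqref{cond} for the subspaces $S$ and $K'$.

For the first bound let $\beta=\pi/(M+2)$ and
\begin{equation}\label{seq}
t_i=\frac{\sin i\beta}{2\cos\beta\,\sin(i+1)\beta},
\qquad\text{so that}\qquad
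1-t_i=\frac{\sin(i+2)\beta}{2\cos\beta\,\sin(i+1)\beta}.
\end{equation}
Then $t_0=0$, $t_M=1$ and $(1-t_{i-1})t_i=(2\cos\beta)^{-2}$. For arbitrary flags, \eqref{join} holds with $Y=F_r$, where $r=\dim K$, because $\dim(F'_k\cap K')\ge k-r$. So we may place any flags at the branch vertices and join them along all the threads.

For a theta graph take $t_i=(1-3^{-i})/4$ for $i<M$, and $t_M=1/4$. The product $(1-t_{i-1})t_i$ equals $\frac3{16}(1-9^{-i})$ for $i<M$ and $\frac3{16}(1+3^{-M})$ for $i=M$. The three threads from $v$ to $w$ give three pairs $K_j,K_j'$. Lemma \ref{three} provides flags at $v$ and $w$ that satisfy \eqref{join} for all three pairs.
\end{proof}

\subsection{Lower bounds}

Let $n=2m$. Every edge, including a loop, has two \emph{ends}: its tail and its head. Attach a unit vector $u_h\in\C^2$ to each end $h$, and let $u_h^\perp$ be a unit vector orthogonal to it. For the edge $e$ with tail $h$ and head $h'$ put
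\begin{equation}\label{rankone}
A_e=u_{h'}(u_h^\perp)^*\otimes I_m .
\end{equation}

\begin{lemma}\label{pair}
If the collection \eqref{rankone} has $d(\mathcal A)\le\eps$, then there are unit vectors $x_v\in\C^n$ such that the numbers
\[
p_h=\dist(x_v,\ u_h\otimes\C^m)^2\qquad(h\text{ an end at }v)
\]
satisfy $p_hp_{h'}\le\eps^2$ for the two ends of every edge. If $h$ and $g$ are ends at the same vertex and $u_h\perp u_g$, then $p_h+p_g=1$.
\end{lemma}

\begin{proof}
Let $x_v$ be the first Schur vectors of a nearest collection with a Schur form. For $e\colon v\to w$, the vector $y=A_ex_v$ is within $\eps$ of the line $\C x_w$. We have $\|y\|^2=p_h$ and $y\in u_{h'}\otimes\C^m$, so $|\langle y,x_w\rangle|^2\le p_h(1-p_{h'})$. Thus $\eps^2\ge\|y\|^2-|\langle y,x_w\rangle|^2\ge p_hp_{h'}$. The last assertion is Pythagoras' theorem.
\end{proof}

We call a path \emph{alternating} if, at each of its inner vertices, its two ends there carry orthogonal vectors. Let $p$ and $q$ be the values of $p_h$ at the two outer ends of an alternating path of length $\ell$. Lemma \ref{pair} gives numbers $p_1,\dots,p_{\ell+1}\in[0,1]$ with
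\begin{equation}\label{chain}
p_1=p,\qquad p_{\ell+1}=1-q,\qquad p_i(1-p_{i+1})\le\eps^2\quad(1\le i\le\ell).
\end{equation}
The directions of the edges play no role here.

\begin{theorem}\label{lower}
Let $G$ be connected and not a pseudotree, and let $n$ be even.
\begin{itemize}
\item[\rm(a)] If $G$ is not a theta graph, then $\delta_n(G)\ge1/2$.
\item[\rm(b)] If $G$ is a theta graph, then $\delta_n(G)>1/3$ and $\delta_n(G)^2\ge\frac3{16}\bigl(1-3^{1-L(G)/2}\bigr)$.
\end{itemize}
The bounds hold already for real collections of the form \eqref{rankone}.
\end{theorem}

\begin{proof}
(a) We first show that $G$ contains two edge-disjoint cycles or a subdivision of the complete graph on four vertices. Take two distinct cycles. If they share an edge, their union contains a subgraph $\Theta$ formed by three internally disjoint paths between two vertices. The core is not $\Theta$, so we can start at a vertex of $\Theta$ and walk in the core, along edges outside $\Theta$, until we meet $\Theta$ or repeat a vertex. If a vertex is repeated, we get a cycle that is edge-disjoint from $\Theta$. If both endpoints of the walk lie on one of the three paths, we get a cycle that is edge-disjoint from the cycle formed by the other two. Otherwise the endpoints are inner vertices of different paths, and we get the required subdivision.

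We take all the $u_h$ from the standard basis $e_1,e_2$, and we make all the paths named below alternating. Suppose that $d(\mathcal A)<1/2$, and call an end \emph{small} if $p_h<1/2$. By Lemma \ref{pair}, every edge has a small end, and two ends at one vertex that carry different vectors are not both small. An alternating path has $\ell$ edges and only $\ell-1$ inner vertices, so one of its outer ends is small.

If two edge-disjoint cycles pass through a vertex $v$, regard them as closed paths from $v$ to $v$. Give $e_1$ to both outer ends of the first and $e_2$ to both outer ends of the second. Each has a small end at $v$, which is impossible.

If two cycles are vertex-disjoint, join them by a shortest path, from $v$ to $w$. Regard them as closed paths at $v$ and at $w$. Give $e_1$ to their outer ends and $e_2$ to the outer ends of the joining path. Each cycle has a small outer end, so the joining path has none, which is impossible.

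In the subdivision with branch vertices $v_1,\dots,v_4$, give $e_1$ to the outer ends of the paths $v_1v_2$ and $v_3v_4$, and $e_2$ to those of the other four paths. There is a small end carrying $e_1$ at some $v_i$ with $i\le2$, and another at some $v_j$ with $j\ge3$. Then the path $v_iv_j$ has no small outer end, which is again impossible.

(b) Make the three threads alternating, and give the vector $(\cos\frac{j\pi}3,\sin\frac{j\pi}3)^\top$ to both outer ends of the $j$th thread. The squared distance from a fixed unit vector to $(\cos\phi,\sin\phi)^\top\otimes\C^m$ has the form $\frac12(1-\re(e^{2i\phi}a))$, and $|a|\le1$ because this is nonnegative for all $\phi$. With $\omega=e^{2\pi i/3}$, the outer values of the $j$th thread are therefore
\[
p^{(j)}=\tfrac12\bigl(1-\re(\omega^ja)\bigr),\qquad q^{(j)}=\tfrac12\bigl(1-\re(\omega^jb)\bigr),\qquad |a|,|b|\le1.
\]
It follows that
\begin{equation}\label{sum}
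\sum_jp^{(j)}q^{(j)}=\tfrac34+\tfrac38\re(a\bar b)\ge\tfrac38.
\end{equation}
Also $\sum_jp^{(j)}=3/2$, so at most one $p^{(j)}$ is less than $1/4$. The same holds for the $q^{(j)}$. Hence some thread, which we call \emph{distinguished}, has $p,q\ge1/4$.

Suppose that $d(\mathcal A)\le\eps$, where $0<\eps<\sqrt3/4$. Write $\eps^2=s(1-s)$ with $0<s<1/4$, and consider a thread with $p,q>s$. Reading \eqref{chain} forwards gives $p_i>s$ for all $i$, and reading it backwards gives $p_i<1-s$. On $(s,1-s)$ the increasing function $z(t)=(t-s)/(1-s-t)$ satisfies
\[
z(1-\eps^2/t)=\frac{1-s}s\,z(t),\qquad z(1-t)=1/z(t).
\]
Thus $z(p_{i+1})\ge3z(p_i)$. In particular the $p_i$ increase, and
\begin{equation}\label{two}
pq\le p_1(1-p_2)\le\eps^2,\qquad z(p)z(q)\le3^{-L(G)}.
\end{equation}

By \eqref{two}, the distinguished thread has $pq\le\eps^2$, and each of the other two has $pq\le\max\{s,\eps^2\}=s$. So \eqref{sum} gives $2s+\eps^2\ge3/8$. For $\eps=1/3$ we have $s=(3-\sqrt5)/6$ and $2s+\eps^2<0.366$. Therefore $d(\mathcal A)>1/3$.

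Finally, if $d(\mathcal A)<\sqrt3/4$, take $\eps=d(\mathcal A)$. The distinguished thread gives $z(1/4)\le3^{-L(G)/2}$, and so
\[
\tfrac3{16}-\eps^2=(\tfrac14-s)(\tfrac34-s)=z(\tfrac14)(\tfrac34-s)^2\le\tfrac9{16}\,3^{-L(G)/2}.\qedhere
\]
\end{proof}

\begin{remark}[The second-order term]
The first bound of Theorem \ref{upper} is sharp apart from the shift by $5000$. For $0<\eta<1$, choose finitely many unit vectors in $\C^2$ such that every unit vector has squared distance at least $1-\eta$ from the line spanned by one of them. For each chosen vector take an alternating cycle of length $L$ through one common vertex, with that vector at both outer ends. If $\delta_2\le\eps$ for all these graphs, then letting $\eta\to0$ gives a solution of \eqref{chain} with $\ell=L$ and $p=q=1$.

Take the $t_i$ from \eqref{seq} with $M=L$. If $\eps<1/(2\cos\frac\pi{L+2})$, induction gives $1-p_{i+1}<t_i$ for $i\ge1$, which is false for $i=L$. Consequently, the supremum of $\delta_n(G)$ over all $n$ and all $G$ with $L(G)\ge L$ equals
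\[
\frac12+\frac{\pi^2}{4L^2}+O(L^{-3}).
\]
\end{remark}

\subsection{Real matrices, arbitrary sizes, and the Frobenius norm}

The examples above obstruct only the first Schur vector, and they require $n$ to be even. We now remove both restrictions, at the cost of the explicit constants. A real collection has a \emph{real Schur form} if orthogonal changes of bases make all its matrices block upper-triangular, with a common partition into diagonal blocks of sizes $1$ and $2$. For square matrices this includes the quasi-triangular form of \cite{D}.

\begin{theorem}\label{frob}
There is an absolute constant $c>0$ such that the following hold for every $n\ge2$ and every connected graph $G$ that is not a pseudotree.
\begin{itemize}
\item[\rm(a)] There is a collection $\mathcal A$ of real $n\times n$ contractions on $G$ such that
\[
\sum_e\|A_e-B_e\|_F^2\ge c\,\nu(G)\,n
\]
for every $\mathcal B$ with a Schur form and, if $n\ge3$, for every $\mathcal B$ with a real Schur form.
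\item[\rm(b)] $\delta_n(G)\ge c$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is optimal up to the value of $c$. Replace by zero the $\nu(G)$ matrices outside a spanning pseudotree that contains a cycle. By \cite{D}, the result has a Schur form (a real one, for real matrices), and the squared error is at most $\nu(G)n$.
\end{remark}

Write $[X,Y]=XY-YX$, and let $J_r$ be the nilpotent Jordan block of size $r$. We call a complex matrix $Z$ \emph{admissible} if $Z^\top=Z$ and, for every $|\zeta|=1$, the matrix $\zeta Z$ is unitarily similar to $Z$ and
\[
H(\zeta)=\tfrac12(\zeta Z+\bar\zeta Z^*)
\]
is a contraction. The $H(\zeta)$ are then real symmetric, have a common spectrum, and satisfy $H(-\zeta)=-H(\zeta)$.

We obtain admissible matrices as follows. Suppose that the only nonzero blocks of $Z$ lie on the block superdiagonal, are real symmetric, and form a palindromic sequence. A diagonal unitary similarity takes $Z$ to $\zeta Z$. Also $Z^\top=\Gamma Z\Gamma$, where $\Gamma$ reverses the order of the blocks. The symmetric unitary matrix $W=\frac{1+i}2I+\frac{1-i}2\Gamma$ satisfies $W^2=\Gamma$, so $WZW^{-1}$ is symmetric. Hence $Z$ is unitarily similar to an admissible matrix if $\|Z+Z^*\|\le2$. The same is true of direct sums of such matrices.

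\begin{lemma}\label{expander}
There is $c_0>0$ such that for every $n\ge2$ some admissible $n\times n$ matrix $Z$ satisfies $\|[Z,P]\|_F^2\ge c_0n$ for all orthogonal projections $P$ of rank $k\in[n/4,3n/4]$.
\end{lemma}

\begin{proof}
The matrix $J_n$ commutes with no nontrivial orthogonal projection. By compactness, it settles any finite set of sizes. So let $n=26m+r$, with $0\le r\le25$ and $m$ large.

Hastings \cite{H} proved that, for independent Haar unitary $m\times m$ matrices $U_1,U_2$, the second largest modulus of an eigenvalue of $X\mapsto\frac14\sum_j(U_jXU_j^*+U_j^*XU_j)$ tends to $\sqrt3/2$ in probability as $m\to\infty$. Since $\sqrt3/2<7/8$, for every large $m$ there are $U_1,U_2$ with
\begin{equation}\label{gap}
\|[U_1,X]\|_F^2+\|[U_2,X]\|_F^2\ge\tfrac12\|X\|_F^2\qquad\text{whenever }\tr X=0.
\end{equation}
Let $S_1=I_m\oplus0_m$. Let $S_2,\dots,S_6$ be the matrices $\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$, where $R$ runs over $I_m$ and the entrywise real and imaginary parts of $U_1$ and $U_2$. Put $D_i=(2I+S_i)/3$. Let $Z_0$ be the $13\times13$ block matrix with superdiagonal $D_1,\dots,D_6,D_6,\dots,D_1$. Then $Z=Z_0\oplus0_r$ is admissible up to a unitary similarity.

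Let $X$ be the leading $26m\times26m$ block of $P$, and let $\gamma=\|[Z_0,X]\|_F\le\|[Z,P]\|_F$. Call a matrix $T$ \emph{controlled} if $\|T\|=O(1)$ and $\|[T,X]\|_F=O(\gamma)$, with absolute constants. This property survives a bounded number of linear combinations, products and adjoints. It also passes from a Hermitian $T$ to $f(T)$ for a fixed Lipschitz function $f$, as one sees entrywise in an eigenbasis of $T$.

With $f(t)=\max\{t,1/9\}^{-1/2}$ we have $Z_0f(Z_0^*Z_0)=J_{13}\otimes I_{2m}$. The matrix units $E_{ab}$ of size $13$ are polynomials in $J_{13}$ and $J_{13}^*$, so the $E_{ab}\otimes I_{2m}$ are controlled. Using them to extract the blocks of $Z_0$, we see that the $I_{13}\otimes S_i$ are controlled. From $S_1$ and $S_2$ we then obtain all the $E_{ab}\otimes I_m$ with $a,b\le26$, and from the other $S_i$ we obtain $I_{26}\otimes U_1$ and $I_{26}\otimes U_2$.

Split $X$ into $m\times m$ blocks $X_{ab}$. The commutators with the $E_{ab}\otimes I_m$ show that the off-diagonal blocks and the differences $X_{aa}-X_{11}$ have Frobenius norm $O(\gamma)$. The commutators with the $I_{26}\otimes U_j$, together with \eqref{gap}, show the same for $X_{11}-\tau I$, where $\tau=\tr X_{11}/m\in[0,1]$. Thus $\|X-\tau I\|_F=O(\gamma)$.

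On the other hand, $\|P-\tau I\|_F^2\ge k(n-k)/n\ge3n/16$. The matrix $X-\tau I$ arises from $P-\tau I$ by deleting at most $25$ rows and $25$ columns, each of norm at most one. So $3n/16-50\le O(\gamma^2)$, which proves the lemma for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frob}]
We put zero matrices outside the core and assume that $G$ is its own core. This does not change $\nu(G)$. Let $Z$ be admissible. At a vertex $v$ of degree $d_v$, attach to the ends $h$ the matrices $H_h=H(\zeta)$, where $\zeta$ runs over the $d_v$th roots of unity. They add up to zero. For the edge $e$ with tail $h$ and head $h'$, choose a real orthogonal $O_e$ with $O_eH_hO_e^\top=-H_{h'}$, and put $A_e=O_e\bigl((I+H_h)/2\bigr)^{1/2}$. This is a real contraction, and
\[
A_e^*A_e=\tfrac12(I+H_h),\qquad A_eA_e^*=\tfrac12(I-H_{h'}).
\]

Let the $P_v$ be orthogonal projections of a common rank $k$. For an end $h$ at $v$ and an edge $e\colon v\to w$, write
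\[
a_h=\tr(H_hP_v),\qquad b_h=\|[H_h,P_v]\|_F^2,\qquad \rho_e=\|(I-P_w)A_eP_v\|_F^2.
\]
Since the squares of the $d$th roots of unity add up to zero for $d\ge3$, we have
\begin{equation}\label{vertex}
\sum_{h\text{ at }v}a_h=0,\qquad\text{and}\qquad\sum_{h\text{ at }v}b_h=\frac{d_v}2\|[Z,P_v]\|_F^2\quad\text{if }d_v\ge3.
\end{equation}
Put $Y=A_eP_v-P_wA_e$ and $\rho_e'=\|P_wA_e(I-P_v)\|_F^2$. Then
\[
\rho_e+\rho_e'=\|Y\|_F^2,\qquad \rho_e-\rho_e'=\tr(A_e^*A_eP_v)-\tr(A_eA_e^*P_w)=\tfrac12(a_h+a_{h'}).
\]
Moreover, $[A_e^*A_e,P_v]=A_e^*Y-Y^*A_e$ and $[A_eA_e^*,P_w]=YA_e^*-A_eY^*$. Hence
\begin{equation}\label{edge}
\max\{b_h,b_{h'}\}\le16\|Y\|_F^2=32\rho_e-8(a_h+a_{h'}).
\end{equation}

(a) Take $Z$ from Lemma \ref{expander}, and let $k\in[n/4,3n/4]$. Add \eqref{edge} over the edges, and use \eqref{vertex} and $\sum_v(d_v-2)=2\nu(G)$. This gives
\[
64\sum_e\rho_e\ge\sum_hb_h\ge\frac{c_0n}2\sum_{d_v\ge3}d_v\ge c_0\,\nu(G)\,n.
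\]
If $\mathcal B$ has a Schur form, let $P_v$ project onto the span of the first $k=\lfloor n/2\rfloor$ Schur vectors at $v$. For a real Schur form with $n\ge3$, one of $k=\lfloor n/2\rfloor$ and $k=\lfloor n/2\rfloor+1$ does not split a diagonal block, and both lie in $[n/4,3n/4]$. In either case $(I-P_w)B_eP_v=0$, so $\|A_e-B_e\|_F^2\ge\rho_e$.

(b) Passing to a subgraph, we assume that $\nu(G)=1$. Then there are at most three threads. Let $Z$ be unitarily similar to a direct sum of blocks $2J_2$ and $\sqrt2J_3$, so that the eigenvalues of the $H_h$ lie in $\Lambda=\{-1,0,1\}$. Let $\eps=d(\mathcal A)\le1$, and let $P_v=x_vx_v^*$, where the $x_v$ are the first Schur vectors of a nearest collection with a Schur form. Then $\rho_e\le\eps^2$ and
\[
b_h=2\|(H_h-a_hI)x_v\|^2\ge2\dist(a_h,\Lambda)^2.
\]

Traverse a thread. If its $i$th edge is entered through the end $h$ and left through the end $g$, put $\xi_i=a_h$ and $\xi_{i+1}=-a_g$. This is consistent by \eqref{vertex}, and \eqref{edge} becomes
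\[
\xi_{i+1}-\xi_i\ge\tfrac18\max\{b_h,b_g\}-4\eps^2.
\]
A decreasing step therefore starts within $4\eps$ of $\Lambda$ and has length at most $4\eps$. All such steps lie in a set of measure at most $48\eps$, so the net fall of the sequence over any part of a thread is at most $48\eps$.

By \eqref{vertex}, the steps of all the threads add up to zero. Removing one edge leaves at most four parts of threads, so every step is at most $192\eps$. Hence $b_h=O(\eps)$ for all $h$, and at a branch vertex \eqref{vertex} gives $\|[Z,P_v]\|_F^2=O(\eps)$. With $\lambda=x_v^*Zx_v$ we have $|\lambda|\le2$ and
\[
\|[Z,P_v]\|_F^2=\|(Z-\lambda I)x_v\|^2+\|(Z-\lambda I)^*x_v\|^2.
\]
For fixed $\lambda$, this quadratic form splits over the blocks of $Z$. Neither $J_2$ nor $J_3$ shares an eigenvector with its adjoint, so by compactness the form is bounded below, on unit vectors, by a positive absolute constant. Hence so is $\eps$.
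\end{proof}

\section{Applications and future work}

We close with two consequences and with the questions that our arguments leave open.

\medskip
\noindent{\bf Planar graphs without short cycles.}
The proof of Theorem \ref{upper} shows that any two flags can be joined along a path of $L$ contractions with error $1/2+O(L^{-2})$. So it is enough that long threads can be deleted one after another until a pseudoforest remains. Let $G$ be planar, connected and not a pseudotree, and let all its cycles have at least $g$ edges. By Euler's formula, some face of its core is bounded by at most five threads, and one of these has at least $g/5$ edges. Deleting it preserves planarity and creates no shorter cycle. By induction, $\delta_n(G)\le1/2+O(g^{-2})$ for all $n$. If, in addition, $n$ is even and $G$ is not a theta graph, Theorem \ref{lower} gives $\delta_n(G)=1/2+O(g^{-2})$.

\medskip
\noindent{\bf Systems of Sylvester equations.}
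It is proposed in \cite{D} to use Schur forms in solvers of Bartels--Stewart type. By Theorem \ref{frob}(b), on a connected graph with more than one cycle such a solver cannot always begin by triangularizing all the coefficients with a small backward error, however sparse the graph is. If the triangular collection is to serve only as an approximation, Theorem \ref{frob}(a) shows that keeping a spanning pseudotree and discarding the other matrices is optimal, up to an absolute factor, for the worst-case Frobenius error.

\medskip
\noindent{\bf Remaining constants.}
We have not found the infimum of $\sup_n\delta_n(G)$ over all theta graphs, including those with short threads. Our results place it between $1/3$ and $\sqrt3/4$. We also do not know the limits for a fixed odd $n$, or the sharp constants in the spectral norm for real Schur forms.

\end{document}
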